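# MONOTONE REFINEMENTS OF THE STRONG LAW OF LARGE NUMBERS AND THE GLIVENKO–CANTELLI THEOREM

Claude

*Autonomous unpublished manuscript*

> Distribution-free functions of the sample mean are constructed which, for every i.i.d. sequence with finite variance, almost surely converge to the expected value and are nonincreasing from some point on. Thus the strong law can be made monotone without using the order of the observations. The cost is determined exactly. For nondecreasing $\psi\ge2$, symmetric statistics can converge in this way at the rate $\psi(n)/\sqrt n$, for all distributions with finite variance, if and only if $\sum_n n^{-1}(\psi(n)\log\psi(n))^{-1/2}<\infty$. The condition is necessary already for coin tossing. With a slower rate, a finite moment of any order greater than one suffices. A symmetric estimate of an arbitrary distribution function, with a vanishing mass at $+\infty$, is also obtained. Almost surely it converges uniformly and is eventually nondecreasing in $n$ at all points simultaneously.

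*AMS subject classifications.* Primary 60F15; secondary 60G50, 62G30.

*Key words and phrases.* Strong law of large numbers, Glivenko–Cantelli theorem, monotone convergence, symmetric statistics, level crossings, integral tests.

## 0. Introduction

The averages of a nondegenerate i.i.d. sequence with finite mean $\mu$ converge to $\mu$ almost surely, but pass from one side of $\mu$ to the other infinitely often. Gilat and Hill (1992) showed that this oscillation can be removed. Under a finite moment of order $1+\gamma$, a slight reweighting of the order statistics gives averages which converge to $\mu$ and eventually stay above it. Their averages still move up and down, however. This paper asks whether that oscillation can be removed as well: *can symmetric functions of the sample converge to the mean monotonically?*

Symmetry, which both the classical and the reweighted averages have, is what makes this a problem. A statistic which may use the order of the data can ignore new observations for long stretches. If the variance is finite, the rule which reports $\bar X_{4^k}+2^{-k}\log k$ for $4^k\le n<4^{k+1}$ is eventually nonincreasing, by the law of the iterated logarithm. A symmetric statistic cannot tell which observations are new. In coin tossing it sees only the numbers of heads and tails, so each toss moves it on average by an amount of order $1/n$, and $\sum 1/n$ diverges. Indeed, no consistent system of nonnegative rank weights gives monotone convergence for the uniform distribution (Example 4.4).

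The main objective of this paper is to show that the answer is nevertheless yes, and to find the exact rate. Let $\psi\ge 2$ be nondecreasing. Symmetric statistics which almost surely are eventually nonincreasing and converge to $\mu$ with error $O(\psi(n)/\sqrt n)$, for every distribution with finite variance, exist if and only if

$$\sum_{n=1}^\infty\frac1{n\sqrt{\psi(n)\log\psi(n)}}<\infty. \tag{1}$$

In particular, the rate $(\log n)^2(\log\log n)^\beta/\sqrt n$ is attainable exactly when $\beta>1$. Symmetry alone, or monotonicity alone, is compatible with the rate $(\log\log n)/\sqrt n$. The statistics are obtained by adding to the sample mean a deterministic shift which decreases in jumps, and rounding up. The jumps are arranged so that, whatever the value of $\mu$, the shifted mean eventually passes rounding points only when the shift jumps.

The same device refines the Glivenko–Cantelli theorem. Gilat and Hill obtained convergence from below at each fixed point. Here symmetric estimates $G_n$ are found such that, for every distribution function $F$, almost surely $G_n\to F$ uniformly and $G_N\le G_{N+1}\le\cdots\le F$ on the whole line for some $N$.

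The question does not appear to have been raised before. One-sided laws were applied to quantile intervals by Gilat and Hill (1996). Running minima of the confidence sequences of Darling and Robbins (1967) or Howard, Ramdas, McAuliffe and Sekhon (2021) are monotone, but depend on the order of the data. Rounding after a *random* shift is a known way to stabilize an estimate [Saks and Zhou (1999); Impagliazzo, Lei, Pitassi and Sorrell (2022)]; no randomization is used here. Decisions about a mean which are eventually correct go back to Cover (1973), and the use of Baire category in such problems is taken from Dembo and Peres (1994).

Section 1 contains a level-crossing estimate, Section 2 the monotone strong laws, Section 3 the necessity of (1) and Section 4 the monotone Glivenko–Cantelli theorem.

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with distribution $F$, and $\mu=EX$ when this exists. Write $S_n=X_1+\cdots+X_n$ and $\bar X_n=S_n/n$. The empirical distribution is $F_n$, and the order statistics are $X_{1:n}\le\cdots\le X_{n:n}$. A distribution and its distribution function are denoted by the same letter. A *symmetric statistic* is a nonrandomized Borel function of $X_1,\dots,X_n$ which is invariant under permutations. The $k$th *epoch* is $I_k=\{n:4^k\le n<4^{k+1}\}$. The letter $C$ denotes a finite constant which may change from line to line; it is absolute except in Section 3.

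## 1. A level-crossing estimate for sample means

The result of this section bounds the probability that the sample mean crosses some level in a lattice, when each level is watched for only a short time. For a fixed level and a single step of an arbitrary random walk, the order $n^{-1/2}$ is due to Siegmund-Schultze and von Weizsäcker (2007).

DEFINITION. For $0<\rho<1$, $X$ is *$\rho$-spread* if no closed interval of length $\rho$ has $F$-probability greater than $1-\rho$.

Every nondegenerate $X$ is $\rho$-spread for some $\rho$. The Kolmogorov–Rogozin inequality [Rogozin (1961)] states that if no closed interval of length $\lambda$ has $F$-probability greater than $1-\eta$, then $P(S_n\in J)\le CL/(\lambda\sqrt{n\eta})$ for every interval $J$ of length $L\ge\lambda$. Hence, for $\rho$-spread $X$ and every interval $J$ of length $L\ge0$,

$$P(S_n\in J)\le C\rho^{-3/2}(1+L)/\sqrt n. \tag{2}$$

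THEOREM 1.1. *Let $X$ be $\rho$-spread with variance at most $v^2$, where $v\ge1$. Let $N=4^k$ and $1\le m\le N/4$. Let $\Lambda\subset2^{-k}\mathbb Z$ be nonempty, and put $d=\operatorname{dist}(\mu,\Lambda)$. For each $c\in\Lambda$, let $B_c\subset I_k$ be a nonempty block of at most $m$ consecutive integers. Then*

$$P\big(\bar X_n\le c<\bar X_{n+1}\text{ for some }c\in\Lambda,\ n\in B_c\big)\le C\rho^{-3/2}v^3\left(\frac{\sqrt{m/N}}{1+2^kd}+\frac mN\right).$$

PROOF. Put $W_n=S_n-n\mu$. For $c\in\Lambda$, let $y=c-\mu$, $x_c=2^k|y|$, $s=\min B_c$ and
$$M=\max_{0\le j\le m}|W_{s+j}-W_s|.$$
Then $M$ is independent of $X_1,\dots,X_s$, and $EM^2\le4mv^2$ by Doob's inequality.

If $c$ is crossed at a time in $B_c$, then $W_i-iy$ takes both a nonpositive and a positive value for $s\le i\le s+m$. Hence the event
$$A_c=\{|W_s-sy|\le M+m|y|\}$$
occurs. It suffices to bound $\sum_cP(A_c)$. Put
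$$\pi_c=\rho^{-3/2}\big(v\sqrt{m/N}+x_cm/N\big).$$

There are at most two levels with $x_c<1$, and there are none unless $2^kd<1$. For these, conditioning on $M$ and using (2) gives $P(A_c)\le C\pi_c$, which is within the asserted bound.

Now let $x_c\ge1$. By Chebyshev's inequality,

$$P(M>N|y|/4)\le64v^2m/(Nx_c^2). \tag{3}$$

On $A_c\cap\{M\le N|y|/4\}$ one has $|W_s|\ge N|y|/2$. Write $W_s=U_1+U_2$, where $U_1$ is the sum of the first $\lfloor s/2\rfloor$ centered terms. Each $U_i$ has at least $N/2$ terms, and on this event $|U_i|\ge\sqrt N x_c/4$ for at least one $i$. For each $i$, condition on $U_i$ and $M$, and apply (2) to the other sum. This gives

$$P(A_c,\ M\le N|y|/4)\le C\pi_c\sum_{i=1}^2P\big(|U_i|\ge\sqrt Nx_c/4\big)\le C\pi_cP(V\ge x_c), \tag{4}$$

where $V=8N^{-1/2}\max_{i\le4N}|W_i|$. The variable $V$ does not depend on $c$, and $EV^2\le Cv^2$.

The points $2^k(c-\mu)$ are at least one unit apart, and $x_c\ge2^kd$. Therefore, summing over the levels with $x_c\ge1$,
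$$\sum x_c^{-2}\le\frac C{1+2^kd},\qquad\sum P(V\ge x_c)\le\frac{Cv^2}{1+2^kd},$$
and
$$\sum x_cP(V\ge x_c)\le E[V(2V+1)]\le Cv^2.$$
Summing (3) and (4) completes the proof. □

## 2. A monotone refinement of the strong law of large numbers

DEFINITION. Write $x_n\searrow x$ if $x_n\to x$ and $x_{n+1}\le x_n$ for all large $n$. Write $x_n\nearrow x$ if $-x_n\searrow-x$.

If $x_n\searrow x$, then $x_n$ converges to $x$ eventually from above in the sense of Gilat and Hill.

DEFINITION. A *schedule* consists of numbers $\delta_k$ and sets $\Lambda_k\subset2^{-k}\mathbb Z$, for $k\ge8$, with the following properties.

(a) The $\delta_k$ are integer powers of 2, are nonincreasing and have a finite sum.

(b) $\Lambda_k+\delta_k=\Lambda_k$, and the number $K_k$ of points of $\Lambda_k$ in $[0,\delta_k)$ satisfies $16\le K_k\le4^k$.

A schedule determines functions $\tau_n$, $n\ge4^8$, as follows. Put $\Delta_k=\sum_{l\ge k}\delta_l$. The interval $[-\Delta_k,-\Delta_{k+1})$ has length $\delta_k$, so it contains exactly $K_k$ points $\lambda_1<\cdots<\lambda_{K_k}$ of $\Lambda_k$. Divide $I_k$ into $K_k$ consecutive nonempty blocks, each of length at most $\lceil3\cdot4^k/K_k\rceil$. For $n$ in the $j$th block, define

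$$s_n=-\lambda_j,\qquad\tau_n(x)=\delta_k\left\lceil\frac{x+s_n}{\delta_k}\right\rceil. \tag{5}$$

The shifts $s_n$ are positive and nonincreasing. Each $\tau_n$ is a nondecreasing function, $\tau_{n+1}\le\tau_n$, and

$$x<\tau_n(x)\le x+2\Delta_k\qquad(n\in I_k). \tag{6}$$

The finitely many indices $n<4^8$ play no role in what follows.

LEMMA 2.1. *If $X$ is $\rho$-spread with variance at most $v^2$, where $v\ge1$, then for every schedule and every $k\ge8$,*

$$P\big(\tau_{n+1}(\bar X_{n+1})>\tau_n(\bar X_n)\text{ for some }n\in I_k\big)\le C\rho^{-3/2}v^3\left(\frac{K_k^{-1/2}}{1+2^k\operatorname{dist}(\mu,\Lambda_k)}+\frac1{K_k}\right).$$

PROOF. Let $n$ be in the $j$th block of $I_k$, and put $g=\tau_n(\bar X_n)$. Then $g$ is a multiple of $\delta_k$, and hence also of $\delta_{k+1}$. If $\bar X_{n+1}+s_n\le g$, then $\tau_{n+1}(\bar X_{n+1})\le g$, because $s_{n+1}\le s_n$. An increase at time $n$ therefore implies
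$$\bar X_n\le g+\lambda_j<\bar X_{n+1}.$$
The level $g+\lambda_j$ belongs to $\Lambda_k$, and each $c\in\Lambda_k$ is congruent modulo $\delta_k$ to exactly one $\lambda_j$. Let $B_c$ be the corresponding block. Now apply Theorem 1.1 with $m=\lceil3\cdot4^k/K_k\rceil$, noting that $m/4^k\le4/K_k\le1/4$. □

Condition (1) will be used in the equivalent form

$$\sum_k\big(\psi(4^k)\log\psi(4^k)\big)^{-1/2}<\infty. \tag{1$'$}$$

The next theorem is the first half of the main result.

THEOREM 2.2. *Let $\psi\ge2$ be nondecreasing and satisfy* (1). *There is a schedule, depending only on $\psi$, such that whenever $EX^2<\infty$,*

$$\tau_n(\bar X_n)\searrow\mu\quad\text{and}\quad\tau_n(\bar X_n)-\mu=O\big(\psi(n)/\sqrt n\big)\qquad a.s.$$

PROOF. The epochs are collected into groups, and the epochs of one group are made to use disjoint parts of the line.

THE SCHEDULE. Start with $k_1=e_1=8$. Given $k_j$ and $e_j$, let $\ell_j$ be the power of 2 with $e_j/4<\ell_j\le e_j/2$, and put

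$$k_{j+1}=k_j+\ell_j,\qquad e_{j+1}=\begin{cases}e_j+1,&\text{if }2^{e_j}\le\psi(4^{k_{j+1}}),\\ e_j,&\text{otherwise.}\end{cases}$$

By induction, $e_j\le k_j$ and $2^{e_j}\le2^8\psi(4^{k_j})$. For $k=k_j+i$ with $0\le i<\ell_j$, define

$$\delta_k=2^{e_j-k},\qquad\Lambda_k=\{c\in2^{-k}\mathbb Z:\lfloor2^{k_j}c\rfloor\equiv i\ (\mathrm{mod}\ \ell_j)\}.$$

The set $\Lambda_k$ has period $\ell_j2^{-k_j}$. This period divides $\delta_k$, since $e_j-i\ge\ell_j$ and $\ell_j$ divides $2^{\ell_j}$. Thus $K_k=2^{e_j}/\ell_j$, and (b) holds. Also $\delta_{k+1}\le\delta_k$ and $\delta_{k+2}\le\delta_k/2$. So (a) holds, and

$$\Delta_k\le4\delta_k\le C\psi(n)/\sqrt n\qquad(n\in I_k). \tag{7}$$

THE RATE. The terms of (1′) are nonincreasing and summable, so they are $o(1/k)$. Hence $\psi(4^k)\ge k$ for large $k$. The convergence and the rate now follow from (6), (7), $\Delta_k\to0$ and the law of the iterated logarithm.

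MONOTONICITY. If $X$ is degenerate, monotonicity follows from $\tau_{n+1}\le\tau_n$. Otherwise fix $\rho$ and $v$ for which Lemma 2.1 applies, and consider the $j$th group of epochs.

If $i$ is not congruent modulo $\ell_j$ to $\lfloor2^{k_j}\mu\rfloor$ or to one of its two neighbors, then $\operatorname{dist}(\mu,\Lambda_{k_j+i})\ge2^{-k_j}$. Consequently,
$$\sum_{k=k_j}^{k_{j+1}-1}\frac1{1+2^k\operatorname{dist}(\mu,\Lambda_k)}\le3+\sum_{i\ge0}2^{-i}=5.$$
Moreover $\ell_j^3\le4^{\ell_j}\le2^{e_j}$, so $\ell_j/K_k\le K_k^{-1/2}$ in this group. By Lemma 2.1, the probability of an increase during the group is at most

$$C\rho^{-3/2}v^3\sqrt{\ell_j2^{-e_j}}. \tag{8}$$

It remains to sum (8) over $j$. The indices with $e_{j+1}=e_j+1$ have distinct values of $e_j$, so their contribution is finite. For any other index, $2^{e_j}>\psi(4^k)$ for all $k\le k_{j+1}$, and therefore
$$\sqrt{\ell_j2^{-e_j}}\le\frac{2\ell_j}{\sqrt{e_j2^{e_j}}}\le2\sum_{k=k_j}^{k_{j+1}-1}\big(\psi(4^k)\log_2\psi(4^k)\big)^{-1/2}.$$
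These terms have a finite sum by (1′). The Borel–Cantelli lemma completes the proof. □

When the rate is not important, it is enough to use the *simple schedule*

$$\delta_k=2^{-\lceil k/2\rceil},\qquad\Lambda_k=2^{-k}\mathbb Z. \tag{9}$$

Here $\Delta_k\le C2^{-k/2}$, and the bound in Lemma 2.1 is at most $C\rho^{-3/2}v^32^{-k/4}$. With this schedule, a single sequence of statistics covers the moment condition $E|X|^{1+\gamma}<\infty$ of Gilat and Hill for all $\gamma>0$.

THEOREM 2.3. *Let $\tau_n$ come from the simple schedule. Let $X_i^{[k]}$ be $X_i$ clipped to $[-L_k,L_k]$, where $L_k=2^{k/15}$, and put*
$$T_n=\frac1k+\tau_n\left(\frac1n\sum_{i=1}^nX_i^{[k]}\right)\qquad(n\in I_k).$$
*If $E[|X|\log^2(1+|X|)]<\infty$, then $T_n\searrow\mu$ a.s.*

PROOF. The moment condition gives $|EX^{[k]}-\mu|=o(k^{-2})$. By the inequality of Hoeffding (1963), for each $n\in I_k$ the clipped average differs from $EX^{[k]}$ by more than $kL_k2^{-k}$ with probability at most $2e^{-k^2/2}$. By (6) and the Borel–Cantelli lemma, almost surely
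$$T_n=\mu+1/k+o(k^{-2})\quad\text{uniformly in }n\in I_k.$$
Thus $T_n\to\mu$, and for large $k$ the last value in $I_k$ exceeds the first value in $I_{k+1}$.

If $X$ is degenerate, there is no increase within an epoch. Otherwise there is a $\rho$ such that $X^{[k]}$ is $\rho$-spread for all large $k$. Lemma 2.1, applied to $X^{[k]}$ with $v=L_k$, bounds the probability of an increase within $I_k$ by $C\rho^{-3/2}2^{-k/20}$. This is summable. □

REMARKS. Applying either theorem also to $-X$ gives intervals, symmetric in the observations, which are eventually nested and shrink to $\mu$.

A finite mean alone is not enough, even for one-sided convergence [cf. Dembo and Peres (1994)]. Suppose that, for every $F$ with finite mean, almost surely $T_n\to\mu$ and eventually $T_n\ge\mu$. These distributions form a complete space under the distance $\int(1+|x|)\,d|F-G|$. The closed sets
$$\{F:P_F(T_n\ge\mu)\ge1/2\text{ for all }n\ge N\},\qquad N\ge1,$$
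cover the space, so one of them contains a ball about some $F$. For a small $a>0$ and all small $\varepsilon$, this ball contains the mixture of $F$ with mass $\varepsilon$ at $a/\varepsilon$. Letting $\varepsilon\to0$ gives $P_F(T_n\ge\mu+a/2)\ge1/2$ for all $n\ge N$, a contradiction.

## 3. Necessity of the series condition

In this section $P_p$ is the law of independent tosses of a coin with success probability $p$, and $\theta=p/(1-p)$. The tosses trace a path through the *sites* $(a,b)$, where $a$ counts heads and $b$ counts tails. For a site $z$, let $H_z$ be the event that the path visits $z$ and the next toss is a head. Dyadic intervals are taken to be closed.

Two lemmas are needed. The first is a second-moment argument of the kind used by Kochen and Stone (1964).

LEMMA 3.1. *Fix $p\in(0,1)$. For each large $k$, let $\mathcal A_k$ be a set of sites $(a,b)$ with distinct values of $b$, all satisfying*
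$$4^k\le b<2\cdot4^k,\qquad|a/b-\theta|\le2^{-k}.$$
*If $\sum_k2^{-k}|\mathcal A_k|^{1/2}=\infty$, then with positive $P_p$-probability infinitely many of the events $H_z$, $z\in\bigcup_k\mathcal A_k$, occur.*

PROOF. Constants here depend on $p$. The probability of visiting $(a,b)$ is $\binom{a+b}ap^a(1-p)^b$, which is always at most $C/\sqrt{1+b}$. For $(a,b)\in\mathcal A_k$,
$$|a-(a+b)p|=(1-p)|a-b\theta|\le2\sqrt{a+b}.$$
The local limit theorem therefore gives $C^{-1}2^{-k}\le P_p(H_z)\le C2^{-k}$ for $z\in\mathcal A_k$ and large $k$. By the Markov property, if $z=(a,b)$ and $z'=(a',b')$ with $b'>b$, then

$$P_p(H_z\cap H_{z'})\le CP_p(H_z)/\sqrt{b'-b}. \tag{10}$$

Put $q_k=2^{-k}|\mathcal A_k|^{1/2}$ and $Z_k=|\mathcal A_k|^{-1/2}\sum_{z\in\mathcal A_k}1_{H_z}$, with $Z_k=0$ if $\mathcal A_k$ is empty. Then $C^{-1}q_k\le EZ_k\le Cq_k$. Since the values of $b$ in $\mathcal A_k$ are distinct, (10) gives
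$$EZ_k^2\le\frac1{|\mathcal A_k|}\sum_{z\in\mathcal A_k}P_p(H_z)\Big(1+C\sum_{i=1}^{|\mathcal A_k|}i^{-1/2}\Big)\le Cq_k.$$
If $k<l$, $z\in\mathcal A_k$ and $z'\in\mathcal A_l$, then $b'-b\ge4^l/2$. So (10) also gives $EZ_kZ_l\le Cq_kq_l$.

Given a large $k'$, choose $k''$ so that $Q=\sum_{k=k'}^{k''}q_k\ge1$. By the Cauchy–Schwarz inequality,
$$P_p\Big(\sum_{k=k'}^{k''}Z_k>0\Big)\ge\frac{Q^2}{C(Q+Q^2)}\ge\frac1{2C}.$$
The bound does not depend on $k'$, and the conclusion follows. □

The second lemma accounts for the factor $\log\psi$ in (1).

LEMMA 3.2. *Let $\Theta$ be a dyadic interval, and let $f$ be a nonnegative function of its dyadic subintervals. Let $w_k$ be nondecreasing positive integers with $\sum_k(w_k2^{w_k})^{-1/2}=\infty$. Suppose that, for all large $k$ and every dyadic $D\subset\Theta$ of length $2^{w_k-k}$,*

$$\sum f(D')\ge1, \tag{11}$$

*where the sum is over the dyadic $D'\subset D$ of length $2^{-k}$. Then there are nested dyadic intervals $D_k\subset\Theta$ of length $2^{-k}$, defined for large $k$, such that $\sum_k\sqrt{f(D_k)}=\infty$.*

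PROOF. Discard finitely many $k$, so that (11) holds and $2^{1-k}\le|\Theta|$ for all those remaining. For each $w$, the indices with $w_k=w$ form an interval of integers, possibly empty or infinite. Cut it into groups of $2w$ consecutive integers, leaving fewer than $2w$ over. The leftover indices contribute at most $\sum_w2w(w2^w)^{-1/2}<\infty$ to the divergent series. Hence

$$\sum_{\text{groups}}\sqrt{w2^{-w}}=\infty. \tag{12}$$

Consider a group $\{h+1,\dots,h+2w\}$, and suppose that $D_h$ has been chosen. Choose $D_{h+1},\dots,D_{h+2w}$ by successive random halvings. For $h+w<k\le h+2w$, the interval $D_h$ is a union of dyadic intervals of length $2^{w-k}$, so (11) gives $Ef(D_k)\ge2^{-w}$. Thus for some choice of the halvings, with sums taken over the group,
$$\sum\sqrt{f(D_k)}\ge\Big(\sum f(D_k)\Big)^{1/2}\ge\sqrt{w2^{-w}}.$$
Make such a choice in each group in turn, halve arbitrarily between groups, and use (12). □

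The next theorem is the second half of the main result.

THEOREM 3.3. *Let $\psi\ge2$ be nondecreasing and suppose that* (1) *fails. Let $J\subset(0,1)$ be a nonempty open interval. There is no sequence of symmetric statistics $T_n$ such that, for every $p\in J$, $P_p$-almost surely the sequence $(T_n)$ is eventually monotone (in either direction) and $T_n-p=O(\psi(n)/\sqrt n)$.*

PROOF. Suppose there is such a sequence. By symmetry $T_n=t(a,b)$, where $(a,b)$ is the site reached at time $n=a+b$.

STEP 1: UNIFORMITY ON AN INTERVAL. Let $E_N^{\pm}(p)$ be the event that
$$\pm T_{n+1}\le\pm T_n\quad\text{and}\quad|T_n-p|\le N\psi(n)/\sqrt n\qquad\text{for all }n\ge N.$$
The event that $(T_n)$ is eventually nonincreasing is invariant under finite permutations of the tosses. By the zero–one law of Hewitt and Savage (1955), it has probability 0 or 1. The same holds for the other direction. Hence the sets $\{p\in J:P_p(E_N^\pm(p))\ge1/2\}$ cover $J$.

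These sets are closed in $J$. Indeed, if the conditions defining $E_N^\pm(p)$ are imposed only up to a finite time, the probability is a finite sum of nonnegative continuous functions of $p$ times indicators of closed sets. It is therefore upper semicontinuous, and so is its infimum over all finite times.

By Baire's theorem, one of the sets contains an interval. Replacing $t(a,b)$ by $1-t(b,a)$ and $p$ by $1-p$ if necessary, assume that its sign is $+$. Write $p(\theta)=\theta/(1+\theta)$. There are then an $N$ and a dyadic interval $\Theta\subset(0,\infty)$ such that

$$P_{p(\theta)}\big(E_N^+(p(\theta))\big)\ge1/2\qquad\text{for all }\theta\in\Theta. \tag{13}$$

By the zero–one law, for each of these parameters $(T_n)$ is almost surely eventually nonincreasing.

STEP 2: TRAPS. Call $(a,b)$ a *trap* if $t(a+1,b)>t(a,b)$. Constants in this step depend only on $\Theta$ and $N$.

The number of heads before the $b$th tail has mean $b\theta$ and variance $b\theta(1+\theta)$. It is therefore within $C\sqrt b$ of $b\theta$ with probability greater than $1/2$. By (13), for every $\theta\in\Theta$ and $b\ge N$ there is an $a$ with
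$$|a/b-\theta|\le C/\sqrt b,\qquad|t(a,b)-p(\theta)|\le N\psi(a+b)/\sqrt b.$$
Here $a+b\le Cb$. Thus, for a fixed integer $\kappa$ and $4^k\le b<2\cdot4^k$, both errors are at most
$$\varepsilon_k=C\psi(4^{k+\kappa})2^{-k}.$$

Choose $\eta\in(0,1]$ with $p'(\theta)\ge\eta$ on $\Theta$, and let $w_k$ be the least positive integer with $2^{w_k-k}\ge9\varepsilon_k/\eta$. The $w_k$ are nondecreasing, and $2^{w_k}$ is of the same order as $\psi(4^{k+\kappa})$. Since (1′) fails, $\sum(w_k2^{w_k})^{-1/2}=\infty$.

Let $4^k\ge N$ and $4^k\le b<2\cdot4^k$, and let $D=[u,u+L]\subset\Theta$ with $L=2^{w_k-k}$. Take $\theta=u+L/4$ and $\theta=u+3L/4$ above. This gives integers $a_1<a_2$ with $a_1/b,\,a_2/b\in D$ and
$$t(a_2,b)-t(a_1,b)\ge\eta L/2-2\varepsilon_k>0.$$
So, for every such $b$, there is a trap $(a,b)$ with $a/b\in D$.

STEP 3: CHOICE OF THE PARAMETER. For a dyadic $D'\subset\Theta$ of length $2^{-k}$, let $f(D')$ be the fraction of the integers $b\in[4^k,2\cdot4^k)$ for which some trap $(a,b)$ has $a/b\in D'$. Step 2 proves (11). Take the intervals $D_k$ given by Lemma 3.2, and let $\theta$ be their common point.

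Form $\mathcal A_k$ by choosing one such trap for each $b$ counted in $f(D_k)$. Then $2^{-k}|\mathcal A_k|^{1/2}=\sqrt{f(D_k)}$, so Lemma 3.1 applies. With positive $P_{p(\theta)}$-probability, the path infinitely often visits a trap and then tosses a head. Each time this happens, $T_{n+1}>T_n$. This contradicts Step 1. □

Theorems 2.2 and 3.3 together give the criterion stated in the Introduction, and in particular the following.

COROLLARY 3.4. *There are symmetric statistics such that, for every distribution with finite variance,*
$$T_n\searrow\mu\quad\text{and}\quad T_n-\mu=O\left(\frac{(\log n)^2(\log\log n)^\beta}{\sqrt n}\right)\qquad a.s.,$$
*if and only if $\beta>1$.*

PROOF. Apart from finitely many terms and constant factors, the series in (1) is $\sum n^{-1}(\log n)^{-1}(\log\log n)^{-(\beta+1)/2}$. □

## 4. A monotone refinement of the Glivenko–Cantelli theorem

For uniformly distributed observations, no probability measure carried by the sample has a distribution function lying below $F$ everywhere [cf. Gilat and Hill (1992), Example 3.4]. The estimates in the main result of this section will therefore be allowed mass off the sample, including a vanishing mass at $+\infty$. No assumption is made on $F$.

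Let $\tau_n$ come from the simple schedule (9). For $n\in I_k$ and $0\le u\le1$, put
$$\phi_n(u)=\min\left\{1-\frac5k,\ \Big(1-\tau_n(1-u)-\frac2k\Big)^+\right\}.$$
Each $\phi_n$ is nondecreasing. By (6), for large $k$,

$$\min\{1-5/k,\ u-3/k\}\le\phi_n(u)\le(u-2/k)^+. \tag{14}$$

Thus $\phi_n(u)\to u$ uniformly. Also, for large $k$, $\phi_n=0$ on $[0,2/k]$ and $\phi_n=1-5/k$ on $[1-2/k,1]$.

The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and the Borel–Cantelli lemma show that almost surely, for all large $n$,

$$|F_n(A)-F(A)|\le n^{-1/3}\quad\text{for all half-lines and singletons }A. \tag{15}$$

LEMMA 4.1. *Let $r_1,r_2,\dots$ be real numbers. Let $\mathcal D_k$ consist of the half-lines $(-\infty,r_i]$ with $i\le k$, together with the sets $\{y\}$ and $(-\infty,y]$ for which $F(\{y\})\ge1/k$. Almost surely, for all large $k$,*
$$\phi_{n+1}(F_{n+1}(A))\ge\phi_n(F_n(A))\qquad\text{for all }n\in I_k\text{ and all }A\in\mathcal D_k.$$

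PROOF. Take $k$ large enough for (14) and (15) to hold. If $F(A)<1/k$, the right side is 0. If $F(A)>1-1/k$, then $F_{n+1}(A)\ge1-2/(k+1)$. In that case the left side is at least $1-5/k$, and the right side is at most $1-5/k$.

For any other $A\in\mathcal D_k$, the indicator of $\{X\notin A\}$ is $(1/k)$-spread, and its sample mean is $1-F_n(A)$. The desired inequality holds whenever
$$\tau_{n+1}(1-F_{n+1}(A))\le\tau_n(1-F_n(A)).$$
By Lemma 2.1, this fails for some $n\in I_k$ with probability at most $Ck^{3/2}2^{-k/4}$. There are at most $3k$ sets in $\mathcal D_k$, so the Borel–Cantelli lemma applies. □

DEFINITION. Fix an enumeration $r_1,r_2,\dots$ of the rationals. For $n\in I_k$, let
$$Y_n=\{r_1,\dots,r_k\}\cup\{y:\phi_n(F_n(\{y\}))>0\}.$$
The *monotone empirical distribution* $G_n$ is the probability measure on $(-\infty,+\infty]$ with distribution function
$$G_n(x)=\max\{\phi_n(F_n(y)):y\in Y_n,\ y\le x\},\qquad x\in\mathbb R,$$
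where the maximum of the empty set is 0.

The set $Y_n$ is finite, and $G_n$ depends on the observations only through $F_n$. For $0<\beta<1$, let $Q_\beta(G)=\sup\{x\in\mathbb R:G(x)\le\beta\}$ be the upper $\beta$-quantile, which may be $+\infty$.

THEOREM 4.2. *For every $F$, almost surely there is an $N$ such that:*

(i) *$G_n(x)\le G_{n+1}(x)\le F(x)$ for all $x\in\mathbb R$ and all $n\ge N$;*

(ii) *$\sup_{x\in\mathbb R}|G_n(x)-F(x)|\to0$;*

(iii) *for every $\beta\in(0,1)$, the sequence $Q_\beta(G_n)$, $n\ge N$, is nonincreasing and converges to $Q_\beta(F)$;*

(iv) *for every nondecreasing $h:\mathbb R\to\mathbb R$ which is bounded above, with $h(+\infty)=\sup h$, the sequence $\int h\,dG_n$, $n\ge N$, is nonincreasing and converges to $\int h\,dF\in[-\infty,\infty)$.*

PROOF. (i) Let $n\in I_k$ be large enough for (14), (15) and Lemma 4.1 to apply. If $\phi_n(F_n(\{y\}))>0$, then $F_n(\{y\})>2/k$, and so $F(\{y\})\ge1/k$. Hence $\{y\}$ and $(-\infty,y]$ belong to $\mathcal D_k$. Lemma 4.1 now shows that $Y_n\subset Y_{n+1}$, and that $\phi_{n+1}(F_{n+1}(y))\ge\phi_n(F_n(y))$ for all $y\in Y_n$. Therefore $G_n\le G_{n+1}$. By (14) and (15), $\phi_n(F_n(y))\le F(y)$ for all $y$, so $G_n\le F$.

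(ii) Fix an integer $m\ge2$. For $1\le i<m$, let $x_i=\inf\{x:F(x)\ge i/m\}$. If $x_i$ is an atom of $F$, put $y_i=x_i$. Otherwise choose a rational $y_i<x_i$ with $F(y_i)>(i-1)/m$. Then, for every $x$,
$$F(x)\le2/m+\max\{F(y_i):y_i\le x\}.$$
By (14) and (15), each $y_i$ eventually belongs to $Y_n$, and $\phi_n(F_n(y_i))\to F(y_i)$. Hence $\limsup_n\sup_x(F(x)-G_n(x))\le2/m$. Since $m$ is arbitrary and eventually $G_n\le F$, this proves (ii).

(iii) By (i), the quantiles are nonincreasing for $n\ge N$ and are at least $Q_\beta(F)$. If $x>Q_\beta(F)$, then $F(x)>\beta$. By (ii), eventually $G_n(x)>\beta$, and so $Q_\beta(G_n)\le x$.

(iv) For $t<\sup h$, the set $\{h\le t\}$ is empty or a left half-line. By (i) and (ii), its $G_n$-probability increases, for $n\ge N$, to its $F$-probability. Apply the monotone convergence theorem to
$$\int h\,dG_n=\sup h-\int_{-\infty}^{\sup h}G_n(\{h\le t\})\,dt.\qquad\square$$

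If monotonicity is required only at each fixed point, then distribution-free rank weights, as in Gilat and Hill, are enough.

PROPOSITION 4.3. *Let*
$$\alpha_{i,n}=\phi_n(i/n)-\phi_n((i-1)/n)\quad(i<n),\qquad\alpha_{n,n}=1-\phi_n((n-1)/n),$$
*and let $G_n^*$ assign the weight $\alpha_{i,n}$ to $X_{i:n}$. For every $F$, almost surely $G_n^*\to F$ uniformly. For each fixed $x$, $G_n^*(x)\nearrow F(x)$ a.s. If $F$ has finite support, then $\sum_i\alpha_{i,n}X_{i:n}\searrow\mu$ a.s.*

PROOF. The weights are nonnegative and sum to 1. Also $G_n^*(x)=\phi_n(F_n(x))$ if $F_n(x)<1$, and $G_n^*(x)=1$ otherwise. Uniform convergence follows from (14) and (15).

If $F(x)=1$, then almost surely $G_n^*(x)=1$ for all $n$. If $F(x)<1$, then eventually $F_n(x)<1$, and Lemma 4.1 applies with $r_1=x$. Finally, if the support is $x_1<\cdots<x_m$, then
$$\sum_i\alpha_{i,n}X_{i:n}=x_m-\sum_{j<m}(x_{j+1}-x_j)G_n^*(x_j).\qquad\square$$

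No nonnegative rank weights extend the last conclusion to all bounded distributions, as the final example shows. This is why the statistics of Section 2 are not linear in the order statistics.

EXAMPLE 4.4. Let $\alpha_{i,n}\ge0$ be any constants with $\sum_i\alpha_{i,n}=1$, and put $T_n=\sum_i\alpha_{i,n}X_{i:n}$. Suppose that $T_n\to p$ a.s. for coin tossing with $p=1/3$ and with $p=2/3$. Comparing the two cases shows that
$$\liminf_n\sum_{i\in M_n}\alpha_{i,n+1}\ge1/3,\qquad\text{where }M_n=\{i:\tfrac14(n+1)<i\le\tfrac34(n+1)\}.$$

Now let $X$ be uniform on $(0,1)$. As a function of $X_{n+1}$, the statistic $T_{n+1}$ is continuous and nondecreasing, with slope $\alpha_{i,n+1}$ on $(X_{i-1:n},X_{i:n})$. Let $\xi_{i,n}$ be the length of this interval. Almost surely, for large $n$, the intervals with $i\in M_n$ lie in $(1/8,7/8)$. Comparing the values $X_{n+1}=x$ and $X_{n+1}=x+7/8$ for $0<x<1/8$ then gives
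$$E\big(|T_{n+1}-T_n|\ \big|\ X_1,\dots,X_n\big)\ge\tfrac18R_n,\qquad\text{where }R_n=\sum_{i\in M_n}\alpha_{i,n+1}\xi_{i,n}.$$

Since $P(\xi_{i,n}\le y)\le ny$, every event $A$ satisfies $E(\xi_{i,n}1_A)\ge P(A)^2/(2n)$. Taking $A=\{\sum R_n\le K\}$ forces $P(A)=0$ for every $K$. Thus $\sum R_n=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma for bounded nonnegative variables, $\sum|T_{n+1}-T_n|=\infty$ a.s. As $0\le T_n\le1$, the sequence $(T_n)$ is almost surely not eventually monotone.
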